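# Local Mean-field Feedback Is Asymptotically Minimax Optimal for Stochastic $H_2/H_\infty$ Control on Switching Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study finite horizon robust control of $M$ identical discrete-time linear particles with multiplicative noise. The population mean is replaced by local averages over a doubly stochastic network, which may switch arbitrarily and depend on the past. Firstly, in the worst case over networks and as $M\to\infty$, a memoryless law using only a particle's state and its local average comes arbitrarily close to the best nonlinear centralized controller that knows the current network. This holds for the $H_\infty$ level, the $H_2$ cost and a soft-constrained mixed cost, and it gives a necessary and sufficient stochastic bounded real lemma (SBRL). Secondly, if the exchanged signal is scalar or there is no noise, the $H_\infty$ law can be taken linear and computed from a Riccati recursion independent of $M$. For an $r$-dimensional signal with noise, the Riccati test loses at most a factor $\sqrt r$ in coupling strength, and this is sharp when $r$ is a power of two. Thirdly, without noise, we find the optimal level for undirected networks and for networks with a prescribed spectral gap.

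## 1 Introduction

This paper is concerned with robust control of the particle system
$$
\begin{cases}
x_i(k+1)=Ax_i+\tilde Ap_i+B\nu_i+Fu_i+[Cx_i+\tilde Cp_i+D\nu_i]\,\omega_i(k),\\[1mm]
p_i(k)=\displaystyle\sum_{j=1}^M w_{ij}(k)\,Lx_j(k),\qquad
z_i(k)=\begin{bmatrix}\Phi x_i(k)\\ u_i(k)\end{bmatrix},\qquad x_i(0)=x_0,
\end{cases}\tag{1.1}
$$
where $i=1,\dots,M$, $k=0,\dots,K$, and $W(k)=(w_{ij}(k))$ is doubly stochastic. If $L=I$ and all weights equal $1/M$, then $p_i$ is the population mean, and the limit $M\to\infty$ is a mean-field equation of the kind studied by Zhang and Ma [1]. Here $W(k)$ is not known in advance and may change at every step. We call $p_i$ the local mean field.

Stochastic $H_\infty$ control rests on the SBRL; see [2] for discrete time. Following the mean-field LQ theory of [3], the paper [1] obtained a sufficient mean-field SBRL and a Nash-type $H_2/H_\infty$ controller $u=Ux+\tilde U\mathbf Ex$, and it named large populations as an intended application. Necessary and sufficient conditions were later found in continuous time [4–6], and $H_\infty$ bounds for particle approximations were given in [7]. In these works the interaction passes through the mean of the whole population. The form of the feedback comes from the splitting $x=(x-\mathbf Ex)+\mathbf Ex$, which does not decouple the dynamics on other networks.

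On a fixed network, optimal controllers generally use information from distant particles [8], apart from special structures such as those in [9, 10]. Controllers that copy the interconnection of the plant can be designed by scaled matrix inequalities [11, 12], and related inequalities are used for uncertain averaging networks in [13, 14]. For such networks they are sufficient conditions. Scalings are known to be exact against operator-valued perturbations, which may have memory and have no sign constraint [15–17]. A network, however, is memoryless and nonnegative. To our knowledge, two questions have remained unanswered. Is there an exact test for (1.1) that is uniform in $M$? Can a controller that sees the whole population and the current network do better than a feedback of $x_i$ and $p_i$?

We answer both questions for the worst case over networks and population sizes.

- For every system (1.1), centralized control gains nothing over memoryless laws $u_i=\kappa_k(x_i,p_i)$, up to an arbitrarily small margin. The optimal performance is given by a one-particle recursion with convex multipliers (Theorem 4.2).
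- If $p_i$ is scalar or there is no noise, then for the $H_\infty$ level the recursion is a Riccati equation and $u_i=Ux_i+\tilde Up_i$. Thus the feedback structure of [1] remains optimal when the mean is replaced by the local mean (Theorems 4.3 and 4.4). In general the Riccati test is not exact, and Theorem 4.3 bounds its error.

Our mixed criterion is $\|z\|^2-\gamma^2\|\nu\|^2$ from a given initial state. We do not use the Nash formulation of [1].

The main step turns solutions of an adjoint equation into networks that defeat every controller. We borrow three ideas. Conjugate storage functions appear in [18]. The first part of Lemma 3.3 is a finite form of the duality for projections in convex order [19]. The scale distribution in its second part is a classical counterpart of the embezzling states of [20].

Section 2 proves the sufficient part of the SBRL. Section 3 constructs worst-case networks. Section 4 contains the main theorems, Section 5 an algorithm and examples, and Section 6 concludes.

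We use the following notations. $|\cdot|$: the Euclidean or spectral norm, and $|y|_\Theta^2=y^T\Theta y$. $\mathcal W_M$: the doubly stochastic $M\times M$ matrices, acting by $(Wq)_i=\sum_jw_{ij}q_j$. $\Pi$: the matrix with all entries $1/M$. $\langle y,y'\rangle$: the quantity $\mathbf E\,y^Ty'$, summed over time for processes and averaged over $i$ for populations, with norm $\|\cdot\|$. $f^*(s)=\sup_p\{2s^Tp-f(p)\}$. A function is *2-homogeneous* if $f(ty)=t^2f(y)$ for all real $t\ne0$. The letter $c$ denotes constants independent of $M$.

## 2 Stochastic Bounded Real Lemma

In (1.1), $x_i\in R^n$ and $p_i\in R^r$. The coefficients are deterministic and may depend on $k$. Fix a real random variable $\omega$ with $\mathbf E\omega=0$ and $\mathbf E\omega^2=1$. The system is *noise-free* if $C,\tilde C,D$ vanish.

**Definition 2.1** A *scenario* is a probability space with $\sigma$-algebras $\mathcal G_0\subset\mathcal H_0\subset\mathcal G_1\subset\dots\subset\mathcal H_K\subset\mathcal G_{K+1}$, carrying

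- $\mathcal G_k$-measurable networks $W(k)\in\mathcal W_M$;
- $\mathcal H_k$-measurable square integrable disturbances $\nu_i(k)$;
- independent copies $\omega_1(k),\dots,\omega_M(k)$ of $\omega$, which are $\mathcal G_{k+1}$-measurable and jointly independent of $\mathcal H_k$.

A *centralized controller* gives all $u_i(k)$ as Borel functions of $W(0),\dots,W(k)$ and of all disturbances and noises before time $k$. A *local law* is $u_i(k)=\kappa_k(x_i(k),p_i(k))$, with $\kappa_k$ Borel and independent of $i$ and $M$.

A controller *attains* $\gamma$ if $\|z\|\le\gamma\|\nu\|$ in every scenario when $x_0=0$. We write $\gamma^*$ for the infimum of the $\gamma$ such that, for every $M$, some centralized controller attains $\gamma$.

A centralized controller can reconstruct all current and past states. Since $|W|\le1$ on $\mathcal W_M$,
$$
\|x\|\le c\,(|x_0|+\|u\|+\|\nu\|).\tag{2.1}
$$
Taking $u=0$ shows that $\gamma^*<\infty$.

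A *multiplier* is a function on $R^r\times R^r$ of one of the forms
$$
h(q,p)=\varphi(q)-\varphi(p),\qquad \varphi \text{ finite and convex},\tag{2.2}
$$
$$
h(q,p)=|q|_\Theta^2-|p|_\Theta^2+2q^T\Gamma p,\qquad \Theta>0,\quad \Gamma=-\Gamma^T.\tag{2.3}
$$
We allow $\Gamma\neq0$ only when the networks are restricted to be symmetric. In both cases $h$ is convex in $q$, $h(q,q)=0$, and
$$
\sum_i h\big(q_i,(Wq)_i\big)\ge0.\tag{2.4}
$$
This follows from Jensen's inequality and, for symmetric $W$, from $\sum_{i,j}w_{ij}q_i^T\Gamma q_j=0$.

Write $x^+=Ax+\tilde Ap+B\nu+Fu+(Cx+\tilde Cp+D\nu)\omega$. Given $\gamma>0$ and multipliers $h_0,\dots,h_K$, put $V_{K+1}=0$ and
$$
\begin{cases}
J_k(x,p,u)=\sup_\nu\{\mathbf EV_{k+1}(x^+)-\gamma^2|\nu|^2\},\\
g_k(x,p)=\inf_u\{|u|^2+J_k(x,p,u)\},\\
V_k(x)=|\Phi x|^2+\sup_p\{g_k(x,p)+h_k(Lx,p)\}.
\end{cases}\tag{2.5}
$$
The value $\gamma=\infty$ will mean that $\nu=0$ and that the terms containing $\gamma$ are omitted. The multipliers *certify* $\gamma$ if they are 2-homogeneous and every $V_k$ is finite everywhere.

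**Theorem 2.2** (SBRL, sufficiency) *For any multipliers there is a local law such that, for every $M$ and every scenario,*
$$
\|z\|^2\le V_0(x_0)+\gamma^2\|\nu\|^2 .
$$
*If the multipliers certify $\gamma$, this law is continuous, is homogeneous of degree one, and attains $\gamma$.*

*Proof* By backward induction, $J_k,g_k,V_k$ are convex and lower semicontinuous, with values in $[0,\infty]$. Here we use Fatou's lemma for $J_k$, coercivity in $u$ for $g_k$, and the choices $\nu=0$, $p=Lx$ for nonnegativity.

Let $\kappa_k(x,p)$ be the unique minimizer in (2.5) where $g_k<\infty$, and $0$ elsewhere. Its graph is Borel, so it is a Borel function. Under this law,
$$
|z_i(k)|^2+\mathbf E[V_{k+1}(x_i(k+1))\mid\mathcal H_k]+h_k(Lx_i,p_i)\le V_k(x_i(k))+\gamma^2|\nu_i(k)|^2 .
$$
Sum over $i$, discard the multiplier terms by (2.4), take expectations and iterate over $k$. This gives the inequality.

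For certifying multipliers, $V_k$ is finite and 2-homogeneous, so $V_k(0)=0$. Also $g_k$ is finite, hence continuous, and $|\kappa_k|^2\le g_k$. Continuity and homogeneity of $\kappa_k$ follow from lower semicontinuity of $J_k$ and uniqueness of the minimizer. ∎

For multipliers (2.3), the recursion is of Riccati type. Let $\mathcal A=[A\ \tilde A\ F]$ and $\mathcal C=[C\ \tilde C\ 0]$ act on $(x,p,u)$. With $X(K+1)=0$ and $X^+=X(k+1)$, it reads
$$
\begin{cases}
H=\gamma^2I-B^TX^+B-D^TX^+D>0,\qquad G=B^TX^+\mathcal A+D^TX^+\mathcal C,\\
Q=\operatorname{diag}(\Phi^T\Phi,0,I)+\mathcal A^TX^+\mathcal A+\mathcal C^TX^+\mathcal C+G^TH^{-1}G,\\
S=\text{the Schur complement of }Q_{uu}\text{ in }Q,\qquad \Theta-S_{pp}>0,\\
X(k)=S_{xx}+L^T\Theta L+(S_{xp}+L^T\Gamma)(\Theta-S_{pp})^{-1}(S_{xp}+L^T\Gamma)^T .
\end{cases}\tag{2.6}
$$
If (2.6) is solvable, completing squares gives $V_k(x)=|x|^2_{X(k)}$ and
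$$
\kappa_k(x,p)=Ux+\tilde Up,\qquad [U\ \ \tilde U]=-Q_{uu}^{-1}[Q_{ux}\ \ Q_{up}].\tag{2.7}
$$

**Lemma 2.3** *If multipliers (2.3) certify $\gamma$, then (2.6) is solvable at every level $\gamma'>\gamma$, with the same $\Gamma(k)$ and suitable $\Theta(k)$.*

*Proof* Since $g_k(0,0)=0$, we have $J_k(0,0,0)=0$, that is,
$$
\mathbf EV_{k+1}(B\nu+D\nu\omega)\le\gamma^2|\nu|^2.\tag{2.8}
$$
Raising the level to $\gamma'$ does not increase the $V_k$. By backward induction they are then quadratic forms, with $H>0$ and $\Theta-S_{pp}\ge0$.

Replace $\Theta(k)$ by $\Theta(k)+\epsilon_kI$. If $X(k+1)$ grows by at most a sufficiently small multiple of $I$, then $H$ stays positive and $S$ grows by at most $\epsilon_kI/2$. Hence the new $\Theta-S_{pp}$ is positive definite, and $X(k)$ grows by at most $\epsilon_k(L^TL+I/2)$. It remains to choose $\epsilon_0,\epsilon_1,\dots,\epsilon_K>0$ in this order, each small enough. ∎

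## 3 Adjoint Equation and Worst-case Networks

In this section we prepare the converse of Theorem 2.2.

**Definition 3.1** A *test process* $T$ starting at time $k_0$ consists of $\sigma$-algebras and a noise as in Definition 2.1, for one particle and $k\ge k_0$, together with $\mathcal G_k$-measurable square integrable vectors $\zeta(k)$ and $\pi(k)$. It determines $\psi$ by $\psi(K+1)=0$ and
$$
\begin{cases}
a(k)=\mathbf E[\psi(k+1)\mid\mathcal H_k],\qquad b(k)=\mathbf E[\psi(k+1)\omega(k)\mid\mathcal H_k],\\
\psi(k)=\Phi^T\zeta(k)+L^T\pi(k)+\mathbf E[A^Ta+C^Tb\mid\mathcal G_k].
\end{cases}\tag{3.1}
$$
Its outputs are
$$
s(k)=\mathbf E[\tilde A^Ta+\tilde C^Tb\mid\mathcal G_k],\qquad v(k)=\mathbf E[F^Ta\mid\mathcal G_k],\qquad e(k)=B^Ta+D^Tb .
$$
We put $\eta=(\zeta,-v)$ and $\|T\|^2=\|\zeta\|^2+\|\pi\|^2$. Unless stated otherwise, $k_0=0$.

All these signals have norm at most $c\|T\|$. Below, the constants $c$ do not depend on $T$. Finitely many test processes can be *mixed*: draw an independent random index and run the process with that index. We shall specify the first $\sigma$-algebra for which the index is measurable.

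A function $h^\sharp$ is *conjugate* to a multiplier $h$ if
$$
\sup_p\{2s^Tp+h(q,p)\}=\sup_\pi\{2\pi^Tq+h^\sharp(s,\pi)\}\quad\text{for all }q,s.\tag{3.2}
$$
We need two cases. If $\Xi$ is finite, convex and of superlinear growth, then $\Xi(s)-\Xi(\pi)$ is conjugate to (2.2) with $\varphi=\Xi^*$. If $\Xi>0$ is a matrix and $\Gamma'$ is skew-symmetric, then
$$
h^\sharp(s,\pi)=|s|_\Xi^2-|\pi|_\Xi^2+2\pi^T\Gamma's\tag{3.3}
$$
is conjugate to (2.3) with
$$
\begin{bmatrix}\Theta&\Gamma\\ \Gamma^T&-\Theta\end{bmatrix}=\begin{bmatrix}\Xi&\Gamma'\\ \Gamma'^T&-\Xi\end{bmatrix}^{-1}.
$$
The inverse has this form because it anticommutes with the exchange of the two blocks, and $\Theta=(\Xi+\Gamma'\Xi^{-1}\Gamma'^T)^{-1}>0$. The stationary value of $2s^Tp+h(q,p)-2\pi^Tq$ in $(q,p)$ is (3.3), which gives (3.2). If $\Gamma'=0$, then $\Gamma=0$.

Define
$$
\mathcal L_k(T)=\sum_{j=k}^K\mathbf E\big[\gamma^{-2}|e(j)|^2-|\eta(j)|^2+h_j^\sharp(s(j),\pi(j))\big].
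$$

**Lemma 3.2** *Let $h_k^\sharp$ be conjugate to $h_k$ for every $k$. Then*
$$
V_k(x)\le\sup_T\{2x^T\mathbf E\psi(k)+\mathcal L_k(T)\},\tag{3.4}
$$
*where $T$ ranges over test processes starting at $k$. Suppose in addition that all $h_k,h_k^\sharp$ are 2-homogeneous and that $\mathcal L_0(T)\le-\epsilon\|T\|^2$ for some $\epsilon>0$ and all $T$. Then the multipliers certify $\gamma$.*

*Proof* Inequality (3.4) is trivial at $K+1$. Assume it at $k+1$. Consider test processes $\tau$ starting at $k$, with $\mathcal G_k$ trivial and with the constants $\zeta(k),\pi(k)$ not yet chosen. Each defines an affine function
$$
f_\tau(x,p,u)=2\mathbf E\big[a(k)^T(Ax+\tilde Ap+Fu)+b(k)^T(Cx+\tilde Cp)\big]+\gamma^{-2}\mathbf E|e(k)|^2+\mathcal L_{k+1}(\tau).
$$
These functions form a convex set, as one sees by mixing with the index in $\mathcal H_k$.

We first show that $J_k\le\sup_\tau f_\tau$. The right side of (3.4) at time $k+1$ is the supremum of countably many affine functions $\ell_1=0,\ell_2,\dots$, which come from test processes $T_1,T_2,\dots$. Fix $x,p,u,\nu$ and $N$. Let $\mathcal H_k$ be trivial, draw $\omega(k)$, and run an independent copy of $T_j$, where $j\le N$ is the first index maximizing $\ell_j(x^+)$. For the resulting $\tau$, the vector $e(k)$ is constant, and
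$$
\mathbf E\max_{j\le N}\ell_j(x^+)-\gamma^2|\nu|^2=f_\tau(x,p,u)-|\gamma\nu-\gamma^{-1}e(k)|^2 .
$$
Monotone convergence as $N\to\infty$ proves the claim.

Next,
$$
g_k(x,p)\le\inf_u\sup_\tau\{|u|^2+f_\tau\}=\sup_\tau\inf_u\{|u|^2+f_\tau\}
=\sup_\tau\{f_\tau(x,0,0)+2s(k)^Tp-|v(k)|^2\}.
$$
To justify the exchange, let $t$ exceed the right side. By the finite-dimensional minimax theorem and convexity of $\{f_\tau\}$, the compact sets $\{u:|u|^2+f_\tau\le t\}$ have the finite intersection property. Hence they have a common point.

Now add $h_k(Lx,p)+|\Phi x|^2$ and take the supremum over $p$. Using (3.2) and $|\Phi x|^2=\sup_\zeta\{2\zeta^T\Phi x-|\zeta|^2\}$, we obtain (3.4).

For the last assertion, let $T$ start at $k$. Multiply it by an independent symmetric random sign that is first measurable in $\mathcal G_k$. Extend it to earlier times by $\zeta=\pi=0$, with independent earlier noises. Then $a(k-1)=b(k-1)=0$, so all signals before time $k$ vanish. Thus $\mathcal L_k(T)\le-\epsilon\|T\|^2$, and (3.4) gives $V_k(x)\le c|x|^2/\epsilon$. ∎

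We now ask when a network can carry $s$ into $\pi$. For independent copies $(\pi_i,s_i)$ of a square integrable pair in $R^r\times R^r$, put
$$
\Delta(\pi,s)=\limsup_{M\to\infty}\ \mathbf E\min_{W\in\mathcal W_M}\frac1M\sum_i|\pi_i-(W^Ts)_i|^2 .
$$
Let $\Delta_{\rm sym}$ be the same quantity with $W$ symmetric. We shall use the standard fact that the empirical law of independent copies of a square integrable vector converges to its law, in the sense that the expected squared 2-Wasserstein distance tends to zero [21, Section 5.1].

Let $\mathfrak F$ be the set of convex functions on $R^r$ with $0\le f\le|\cdot|^2$. Let $\mathfrak N$ consist of its 2-homogeneous members, which are squared seminorms. Both sets are convex, and compact for locally uniform convergence. Subgradients of $f\in\mathfrak F$ at $y$ have length at most $4|y|$.

For $N\ge1$, let $R_N$ be an independent symmetric random variable such that $\log|R_N|$ has sub-probability density $\exp(-2t)/N$ on $[0,N]$, and $R_N=0$ with the remaining probability. Then $\mathbf ER_N^2=1$.

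**Lemma 3.3** *With $\delta=\mathbf E(\pi-s)$,*
$$
\Delta(\pi,s)\le\max_{f\in\mathfrak F}\mathbf E[f(\pi)-f(s)]+|\delta|^2+4\|s\|\,|\delta|.\tag{3.5}
$$
*Moreover,*
$$
\limsup_{N\to\infty}\Delta(R_N\pi,R_Ns)\le\max_{\Xi\in\mathfrak N}\mathbf E[\Xi(\pi)-\Xi(s)].\tag{3.6}
$$

*Proof* Fix a sample. Let $\delta_M$ be the average of the $\pi_i-s_i$, and put $s_i'=s_i+\delta_M$. Let $Y$ be the point of $\{W^Ts':W\in\mathcal W_M\}$ nearest to $(\pi_i)$, and put $y_i=\pi_i-Y_i$. The $y_i$ have average zero, so the minimum in the definition of $\Delta$ equals $|\delta_M|^2+M^{-1}\sum_i|y_i|^2$.

The point $Y$ maximizes $\sum_iy_i^T(W^Ts')_i$. Linear programming duality therefore gives numbers $\alpha_i,\beta_j$ with
$$
2y_i^Ts_j'\le\alpha_i+\beta_j,\qquad \sum_i(\alpha_i+\beta_i)=2\sum_iy_i^TY_i .
$$
Define
$$
f(q)=\min_{q'}\Big\{\max_i\,(2y_i^Tq'-\alpha_i)+|q-q'|^2\Big\}.
$$
Then $f(s_j')\le\beta_j$ and $f(\pi_i)\ge2y_i^T\pi_i-|y_i|^2-\alpha_i$. Hence
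$$
\sum_i[f(\pi_i)-f(s_i')]\ge\sum_i|y_i|^2 .
$$
The function $f$ is convex and $f-|\cdot|^2$ is concave. Subtracting its tangent plane at $0$ thus puts it in $\mathfrak F$. This does not change the left side, because $(\pi_i)$ and $(s'_i)$ have the same average. We then have $f(s_i')\ge f(s_i)-4|s_i||\delta_M|$.

On $\mathfrak F$ we have $|f(q)-f(q')|\le4(|q|+|q'|)|q-q'|$. Wasserstein convergence therefore shows that the sample averages of $f(\pi_i)$ and $f(s_i)$ converge to their expectations, with the supremum of the error over $\mathfrak F$ tending to zero in mean. This proves (3.5).

For (3.6), the means vanish by symmetry. So (3.5) bounds $\Delta(R_N\pi,R_Ns)$ by $\mathbf E[f_N(\pi)-f_N(s)]$, where, for some $f\in\mathfrak F$ depending on $N$,
$$
f_N(q)=\frac1N\int_0^N \mathrm e^{-2t}\,\frac{f(\mathrm e^tq)+f(-\mathrm e^tq)}2\,dt .
$$
The function $f_N$ is even and belongs to $\mathfrak F$. Shifting the interval of integration gives
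$$
|\mathrm e^{-2t}f_N(\mathrm e^tq)-f_N(q)|\le|t|\,|q|^2/N .
$$
Hence every limit point of $(f_N)$ lies in $\mathfrak N$. Dominated convergence finishes the proof. ∎

**Lemma 3.4** *Let $(\pi,s)$ be centered Gaussian. Let $\Sigma_+$ and $\Sigma_-$ be the positive and negative parts of $\mathbf E(\pi\pi^T-ss^T)$, and let $\Lambda=\mathbf E(s\pi^T-\pi s^T)$. Then*
$$
\Delta(\pi,s)\le\operatorname{tr}\Sigma_+,\qquad \Delta_{\rm sym}(\pi,s)\le2\operatorname{tr}\Sigma_++4r|\Lambda| .
$$

*Proof* If $y$ and $y'$ have the same law, Wasserstein convergence gives permutation matrices $P$, depending on the sample, with $\|Py-y'\|\to0$. We write $Py\approx y'$.

Let $\xi_\pm$ be independent centered Gaussian vectors with covariances $\Sigma_\pm$, independent of $(\pi,s)$. Both $\pi+\xi_-$ and $\pi-\xi_-$ have the law of $s+\xi_+$. Choose $P_\pm$ with $P_\pm(s+\xi_+)\approx\pi\pm\xi_-$, and put $W^T=(P_++P_-)/2$. Then $\|\pi-W^Ts\|\le\|\xi_+\|+o(1)$.

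For the second bound, take a further independent centered Gaussian pair $(\alpha,\beta)$, with both covariances equal to $|\Lambda|I$ and with $\mathbf E\alpha\beta^T=-\Lambda/2$. Put $s'=s+\alpha+\xi_+$ and $\pi'_\pm=\pi+\beta\pm\xi_-$. These vectors have equal covariances, and $\mathbf Es'\pi_\pm'^T$ is symmetric. Hence $(s',\pi'_\pm)$ and $(\pi'_\pm,s')$ have the same law.

Matching these pairs gives $P_\pm s'\approx\pi_\pm'$ and $P_\pm^Ts'\approx\pi'_\pm$. The symmetric matrix $W=\frac14\sum_\pm(P_\pm+P_\pm^T)$ then satisfies $Ws'\approx\pi+\beta$. Thus $\|\pi-Ws\|\le\|\beta\|+\|\alpha+\xi_+\|+o(1)$. ∎

For a test process, put $\Delta(T)=\sum_k\Delta(\pi(k),s(k))$.

**Lemma 3.5** *Consider a scenario on the product of $M$ independent copies of a test process. For every square integrable $\mathcal G_k$-adapted control,*
$$
\langle\eta,z\rangle=x_0^T\mathbf E\psi(0)+\langle e,\nu\rangle-\langle\pi-W^Ts,Lx\rangle.\tag{3.7}
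$$
*Consequently every test process satisfies*
$$
\|e\|\le\gamma^*\|\eta\|+c\sqrt{\Delta(T)}.\tag{3.8}
$$

*Proof* By independence, (3.1) holds for each copy with respect to the product $\sigma$-algebras. Therefore
$$
\langle\psi(k+1),x(k+1)\rangle-\langle\psi(k),x(k)\rangle=-\langle\zeta,\Phi x\rangle-\langle\pi,Lx\rangle+\langle s,p\rangle+\langle v,u\rangle+\langle e,\nu\rangle,
$$
with all terms on the right taken at time $k$. Summing and using $p=WLx$ gives (3.7).

Let $W(k)$ be the minimizer of $\sum_i|\pi_i(k)-(W^Ts(k))_i|^2$ that has the least Frobenius norm. It is $\mathcal G_k$-measurable. Take $\nu=e$, $x_0=0$, and a controller attaining some $\gamma\in(\gamma^*,\gamma^*+1)$. By (3.7) and (2.1),
$$
\|e\|^2\le\gamma\|\eta\|\,\|e\|+c\,\|\pi-W^Ts\|\,\|e\| .
$$
Let $M\to\infty$ and then $\gamma\downarrow\gamma^*$. ∎

The last lemma converts such an estimate into multipliers. We use Fan's minimax theorem [22] in the following form: for a convex family of continuous affine functions on a compact convex set, the minimum over the set and the supremum over the family commute.

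**Lemma 3.6** *Let $\mathfrak C$ be a convex set of continuous 2-homogeneous functions of $(s,\pi)$ that is compact for locally uniform convergence and contains $0$ and $\chi_\circ=|s|^2-|\pi|^2$. Put*
$$
d(T)=\sum_k\max_{\chi\in\mathfrak C}\{-\mathbf E\chi(s(k),\pi(k))\}.
$$
*Suppose that $\|e\|\le\gamma_0\|\eta\|+c\sqrt{d(T)}$ for all $T$. Then for every $\gamma>\gamma_0$ there are $N,\epsilon>0$ and $\chi_k\in\mathfrak C$ such that $h_k^\sharp=N^{-1}\chi_\circ+N\chi_k$ satisfies $\mathcal L_0(T)\le-\epsilon\|T\|^2$ for all $T$.*

*Proof* We have $\|\pi(k)\|^2\le\|s(k)\|^2+d(T)$ and $\|s(k)\|\le c\|\psi(k+1)\|$. Backward induction in (3.1) gives
$$
\|T\|^2+\|s\|^2\le c\,(\|\zeta\|^2+d(T)).
$$
By the hypothesis, $\gamma^{-2}\|e\|^2\le(1-\theta)\|\eta\|^2+c\,d(T)$ for some $\theta>0$. Hence, for large $N$ and some $\epsilon>0$,
$$
\min_{(\chi_k)}\mathcal L_0(T)\le-\theta\|\zeta\|^2+c\,d(T)+\frac{\|s\|^2}N-N\,d(T)\le-\epsilon\|T\|^2 .
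$$
The functions $(\chi_k)\mapsto\mathcal L_0(T)$ with $\|T\|=1$ are continuous and affine. They form a convex family, by mixing with the index in $\mathcal G_0$. Fan's theorem gives one sequence $(\chi_k)$ that serves all of them, and homogeneity removes the normalization. ∎

## 4 Main Results

We first define the mixed problem.

**Definition 4.1** For $\gamma\in(0,\infty]$ and $x_0\in R^n$, let
$$
\mathcal V_M(\gamma,x_0)=\inf_{\text{centralized controllers}}\ \sup_{\text{scenarios}}\ \big(\|z\|^2-\gamma^2\|\nu\|^2\big).
$$
For $\gamma=\infty$ this is the optimal $H_2$ cost, that is, the output energy from $x_0$, on the worst sequence of networks.

**Theorem 4.2** *For every system (1.1), the following hold.*

*(a) Every finite $\gamma>\gamma^*$ is certified by multipliers (2.2) in which each $\varphi_k$ is a squared norm. Hence one continuous homogeneous local law attains $\gamma$ for all $M$. No $\gamma<\gamma^*$ is certified by multipliers (2.2).*

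*(b) For $\gamma\in(\gamma^*,\infty]$ and every $x_0$,*
$$
\lim_{M\to\infty}\mathcal V_M(\gamma,x_0)=\sup_M\mathcal V_M(\gamma,x_0)=\inf V_0(x_0)<\infty,
$$
*where the infimum is over multipliers (2.2). For each $\epsilon>0$, one local law guarantees this value plus $\epsilon$ for all $M$.*

*Proof* (a) Let $T$ be a test process. Multiply it by $R_N$, which we include in $\mathcal G_0$. This multiplies all its signals by $R_N$ and preserves their norms. Apply (3.8) to the new process and let $N\to\infty$. By (3.6), the hypothesis of Lemma 3.6 holds with
$$
\gamma_0=\gamma^*,\qquad \mathfrak C=\{\Xi(s)-\Xi(\pi):\Xi\in\mathfrak N\}.
$$
We obtain squared norms $\Xi_k^\circ$ such that $h_k^\sharp=\Xi_k^\circ(s)-\Xi_k^\circ(\pi)$ satisfies $\mathcal L_0(T)\le-\epsilon\|T\|^2$ for some $\epsilon>0$. By Lemma 3.2, the squared dual norms $\varphi_k=(\Xi_k^\circ)^*$ certify $\gamma$. The other assertions follow from Theorem 2.2.

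(b) Put $\mathcal V=\liminf_M\mathcal V_M\ge0$. Theorem 2.2 and part (a) give $\sup_M\mathcal V_M\le\inf V_0(x_0)<\infty$. It remains to show that $\inf V_0(x_0)\le\mathcal V$.

Take $\Xi^\circ$ from part (a), using any finite level above $\gamma^*$ if $\gamma=\infty$. There is a $\rho$ such that, for these multipliers,
$$
2x_0^T\mathbf E\psi(0)+\mathcal L_0(T)\le0\qquad\text{whenever }\|T\|\ge\rho.\tag{4.1}
$$

Now let $\|T\|\le\rho$. Use the networks from the proof of Lemma 3.5 and the disturbance $\nu=\gamma^{-2}e$. Along a subsequence of $M$, choose controllers whose worst-case costs tend to $\mathcal V$. Then $\|z\|$ is eventually bounded by a constant independent of $T$, and so is $\|Lx\|$. From $\|z\|^2\ge2\langle\eta,z\rangle-\|\eta\|^2$ and (3.7) we get
$$
2x_0^T\mathbf E\psi(0)+\gamma^{-2}\|e\|^2-\|\eta\|^2\le\mathcal V+c\sqrt{\Delta(T)} .
$$
By (3.5), $\Delta(T)\le c\,\hat d$, where
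$$
\hat d=\sum_k\Big(\max_{f\in\mathfrak F}\mathbf E[f(\pi(k))-f(s(k))]+|\mathbf E(\pi(k)-s(k))|\Big).
$$

Let $\mathcal K_N$ be the set of sequences of functions
$$
\Xi_k(y)=N^{-1}|y|^2+N\big(f_k(y)+l_k^Ty\big),\qquad f_k\in\mathfrak F,\quad |l_k|\le1 .
$$
With $h_k^\sharp=\Xi_k(s)-\Xi_k(\pi)$, we have for $\|T\|\le\rho$
$$
\min_{\mathcal K_N}\{2x_0^T\mathbf E\psi(0)+\mathcal L_0(T)\}\le\mathcal V+c\sqrt{\hat d}+\frac cN-N\hat d\le\mathcal V+\frac{c'}N.\tag{4.2}
$$

The convex hull of $\mathcal K_N$ and $\Xi^\circ$ is compact, and its members are finite, convex and superlinear. On this hull the expression in braces is affine, and it is continuous by dominated convergence. As $T$ varies, these expressions form a convex family, by mixing.

By (4.1), (4.2) and Fan's theorem, one member of the hull bounds the expression by $\mathcal V+c'/N$ for all $T$. For $\varphi_k=\Xi_k^*$, inequality (3.4) then gives $V_0(x_0)\le\mathcal V+c'/N$. Let $N\to\infty$. ∎

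Next we examine when the Riccati recursion is exact. For $\lambda\ge0$, let the *$\lambda$-system* be (1.1) with $\tilde A,\tilde C$ replaced by $\lambda\tilde A,\lambda\tilde C$. Let $\gamma_R(\lambda)$ be the infimum of the levels at which (2.6) is solvable for the $\lambda$-system, with some $\Theta(k)>0$ and with $\Gamma(k)=0$. Define $\gamma_R^{\rm sym}(\lambda)$ in the same way, with arbitrary skew-symmetric $\Gamma(k)$.

**Theorem 4.3** *For every system (1.1),*
$$
\gamma_R(1/\sqrt r)\le\gamma^*\le\gamma_R(1).
$$
*In particular, if $r=1$, then $\gamma^*=\gamma_R(1)$, and every $\gamma>\gamma^*$ is attained for all $M$ by a linear law (2.7).*

*Proof* The upper bound is Theorem 2.2. Let squared norms $\varphi_k$ certify $\gamma>\gamma^*$. By John's theorem [23], there are $\Theta(k)>0$ with $|\cdot|_{\Theta(k)}^2\le\varphi_k\le r|\cdot|^2_{\Theta(k)}$. For $p'=\sqrt r\,p$,
$$
|q|_\Theta^2-|p'|_\Theta^2\le\varphi_k(q)-\varphi_k(p).
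$$
The input $p'$ acts on the $(1/\sqrt r)$-system as $p$ acts on (1.1). Since (2.5) is monotone, the $\Theta(k)$ certify $\gamma$ for that system. Apply Lemma 2.3. ∎

For $0\le\lambda\le1$, define $\gamma^*_\lambda$ as $\gamma^*$, but with the networks restricted by $|W(k)-\Pi|\le\lambda$. Thus $\lambda=0$ is the complete graph and $\lambda=1$ is no restriction. Define $\gamma_\lambda^{*,\rm sym}$ by requiring also that $W(k)$ be symmetric. Let $\bar\gamma$ be the optimal level for $M=1$, that is, for the single plant with state matrix $A+\tilde AL$.

**Theorem 4.4** *Let (1.1) be noise-free, with any $r$. Then*
$$
\gamma_\lambda^*=\max\{\gamma_R(\lambda),\bar\gamma\},\qquad \gamma_\lambda^{*,\rm sym}=\max\{\gamma_R^{\rm sym}(\lambda),\bar\gamma\}.
$$
*Every larger level is attained for all $M$ by a linear feedback of $x_i$, $p_i$ and the population mean $\bar x$. For $\lambda=1$ the two values are $\gamma_R(1)$ and $\gamma_R^{\rm sym}(1)$, and a linear local law (2.7) suffices.*

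*Proof* We treat symmetric networks. For directed networks, omit all skew-symmetric terms and use the first bound of Lemma 3.4.

The test processes of the $\lambda$-system are those of (1.1), with output $\lambda s$ in place of $s$. Given one, take an isonormal Gaussian process $\mathcal I$ on its $L^2$ space and apply it to every component. Replace $\mathcal G_k$ by the $\sigma$-algebra $\mathcal G'_k$ generated by $\mathcal I(L^2(\mathcal G_k))$, and likewise $\mathcal H_k$. Adjoin independent noises, which play no role here. Since
$$
\mathbf E[\mathcal I(y)\mid\mathcal G_k']=\mathcal I(\mathbf E[y\mid\mathcal G_k]),
$$
and similarly for $\mathcal H_k$, we obtain a centered Gaussian test process. Its signals $\zeta,\pi,s,v,e$ have the same second moments as before.

Take $M$ copies of it. Let the symmetric matrix $W'(k)\in\mathcal W_M$ minimize $\sum_i|\pi_i(k)-\lambda(W's(k))_i|^2$, and put $W=(1-\lambda)\Pi+\lambda W'$. This network is admissible, and $\|\Pi s\|^2=\|s\|^2/M\to0$. The proof of (3.8), together with Lemma 3.4, gives
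$$
\|e\|\le\gamma_\lambda^{*,\rm sym}\|\eta\|+c\sqrt{d(T)} .
$$
Here $d$ is the quantity of Lemma 3.6 for the $\lambda$-system, and $\mathfrak C$ consists of the forms (3.3) with $0\le\Xi\le I$ and $|\Gamma'|\le1$. Indeed, for this set the $k$th term of $d$ is at least $\operatorname{tr}\Sigma_++|\Lambda|$, computed for the pair $(\pi(k),\lambda s(k))$.

The inequality involves only second moments, so it also holds for the original test process. Lemmas 3.6, 3.2 and 2.3 now give $\gamma_R^{\rm sym}(\lambda)\le\gamma_\lambda^{*,\rm sym}$. The case $M=1$ gives $\bar\gamma\le\gamma_\lambda^{*,\rm sym}$.

Conversely, let $\gamma$ exceed the maximum. The mean $\bar x$ follows the single plant. Uncoupled copies of that plant can attain every level above $\bar\gamma$. So Theorem 4.3, with $r=1$ and zero coupling, gives a linear feedback $\bar U\bar x$ that attains $\gamma$ for it.

The deviations $y_i=x_i-\bar x$ follow the $\lambda$-system with input $p'=\lambda^{-1}(W-\Pi)Ly$, where $p'=0$ if $\lambda=0$. Since $|W-\Pi|\le\lambda$ and $W$ is symmetric, $\sum_ih(Ly_i,p'_i)\ge0$ for every multiplier (2.3). Hence the proof of Theorem 2.2 applies to the deviations. Both $\|z\|^2$ and $\|\nu\|^2$ split into mean and deviation parts, so
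$$
u_i=U(x_i-\bar x)+\tilde Up_i'+\bar U\bar x,\qquad \lambda p_i'=p_i-L\bar x,
$$
attains $\gamma$. For $\lambda=1$, Theorem 2.2 applies directly to (1.1) and gives the last assertion. ∎

The local law can also be made stationary. Write $\gamma^*(K)$ for the level $\gamma^*$ on horizon $K$.

**Corollary 4.5** *Let the coefficients be constant, with $\Phi^T\Phi>0$ and $BB^T>0$, and let $\gamma>\sup_K\gamma^*(K)$. Then one time-invariant local law attains $\gamma$ for all $K$ and $M$. For $\nu=0$ it gives exponential mean-square stability, uniformly in $M$ and in the networks. If $r=1$ or the system is noise-free, the law can be taken linear.*

*Proof* Fix $\gamma_1\in(\sup_K\gamma^*(K),\gamma)$, and take squared norms that certify $\gamma_1$ on a long horizon $K$. By $V_k\ge|\Phi\cdot|^2$, (2.8) and Jensen's inequality,
$$
c^{-1}|x|^2\le V_k(x)\le c|x|^2\qquad(1\le k\le K),
$$
with $c$ independent of $K$.

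Below, averages are over $k=1,\dots,K-1$. Let $[f_k](x)$ be the least average of the $f_k(x_k)$ over points $x_k$ with average $x$. Its conjugate is the average of the $f_k^*$. Put $V=[V_k]$, $V^+=[V_{k+1}]$ and $\varphi=[\varphi_k]$.

Given $x$ and $p$, take optimal points $x_k$ for $V$ and $p_k$ for $\varphi$, and let $u$ be the average of the $\kappa_k(x_k,p_k)$. Averaging the inequalities contained in (2.5) and using convexity gives, for every $\nu$,
$$
|\Phi x|^2+|u|^2+\mathbf EV^+(x^+)+\varphi(Lx)-\varphi(p)\le V(x)+\gamma_1^2|\nu|^2 .
$$
The same inequality then holds for the minimizer $\kappa$ of one step of (2.5) with data $V^+$ and $\varphi$.

The conjugates of $V$ and $V^+$ differ by at most $c|\cdot|^2/(K-1)$. Hence $V\le V^++\epsilon|\Phi\cdot|^2$, with $\epsilon\to0$ as $K\to\infty$. Summing over particles with (2.4) shows that $\kappa$ attains $\gamma_1/\sqrt{1-\epsilon}$, which is below $\gamma$ for large $K$. It also shows that $\sum_i\mathbf EV^+(x_i)$ decays geometrically when $\nu=0$.

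In the two special cases, start from a solution of (2.6). Then $V^+$ and $\varphi$ are quadratic and $\kappa$ is linear. ∎

**Remark 4.6** For $F=0$, Theorem 4.2(a) is a necessary and sufficient SBRL: the supremum of the gain over all populations and networks is less than $\gamma$ if and only if squared norms certify some smaller level. The proof of (3.8) needs controllers for infinitely many $M$ only, so $\gamma^*$ is also the limit of the optimal $M$-particle levels. No optimality is claimed for a fixed $M$ or for a network known in advance.

**Remark 4.7** The model of [1] also contains $\tilde B\mathbf E\nu$ and $\tilde D\mathbf E\nu$. Theorem 4.2 covers their local versions $\tilde B(W'\nu)_i$ and $\tilde D(W'\nu)_i$, provided that $W'(k)$ is a second arbitrary network, disclosed after $u(k)$ is chosen. To see this, split each step in two. The first half stores $\nu_i$ and the drift and noise coefficient of (1.1) in an enlarged state. The second half, which has no control input, applies $W'$ and the noise.

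## 5 Algorithm and Numerical Examples

The level $\gamma_R(1)$ and the gains are found from a semidefinite program whose size does not depend on $M$. Its variables are $t$, $Y(0),\dots,Y(K+1)$, and $\Xi(k),Z(k),\tilde Z(k)$ for $k\le K$.

i) For each $k$, with $Y=Y(k)$ and $Y^+=Y(k+1)$, impose
$$
\begin{bmatrix}\operatorname{diag}(Y,\Xi,tI)&\Omega^T\\ \Omega&\operatorname{diag}(Y^+,Y^+,I,I,\Xi)\end{bmatrix}>0,\qquad
\Omega=\begin{bmatrix}AY+FZ&\tilde A\Xi+F\tilde Z&B\\ CY&\tilde C\Xi&D\\ \Phi Y&0&0\\ Z&\tilde Z&0\\ LY&0&0\end{bmatrix}.
$$

ii) Minimize $t$. The infimum is $\gamma_R(1)^2$.

iii) At any feasible point, put $U=ZY^{-1}$ and $\tilde U=\tilde Z\Xi^{-1}$. This law attains $\sqrt t$ for all $M$.

To verify this, set $X=Y^{-1}$, $\Theta=\Xi^{-1}$ and $u=Ux+\tilde Up$. By a Schur complement, the constraint says that
$$
|\Phi x|^2+|u|^2+\mathbf E|x^+|^2_{X(k+1)}+|Lx|_\Theta^2-|p|^2_\Theta<|x|^2_{X(k)}+t|\nu|^2
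$$
for all nonzero $(x,p,\nu)$. Hence the $\Theta(k)$ certify $\sqrt t$, and Lemma 2.3 and the proof of Theorem 2.2 apply. Conversely, a solution of (2.6) persists when a small multiple of $I$ is added to every $X(k)$ during the recursion, and it then satisfies the strict inequality.

**Example 5.1** Let $K=2$, $n=r=1$, and
$$
x_i(1)=\nu_i(0),\qquad x_i(2)=2x_i(1)-p_i(1)+u_i(1).
$$
Let $L(1)=\Phi(2)=1$, and let all other coefficients vanish. For the $\lambda$-system, (2.6) gives
$$
X(1)=2+\Theta+\frac{\lambda^2}{\Theta-\lambda^2/2},\qquad \inf_\Theta X(1)=\frac{(2+\lambda)^2}2 .
$$
Also $\bar\gamma=1/\sqrt2$. By Theorem 4.4, $\gamma_\lambda^*=(2+\lambda)/\sqrt2$. The level rises from about $1.414$ on the complete graph to about $2.121$ on arbitrary networks, where (2.7) gives $u_i=-x_i+p_i/2$.

**Example 5.2** We show that the factor $\sqrt r$ in Theorem 4.3 cannot be reduced when $r=2^m$. Let $n=r$, $L=I$, $F=0$ and $K=m+2$, and let $\omega=\pm1$ with equal probabilities. Index the unit vectors $\mathbf e_j$ by binary words of length $m$, and let $P_k$ be the permutation matrix that flips the $k$th digit. Let $O$ be an orthogonal matrix with entries $\pm1/\sqrt r$. For $t>0$ and scalar $\nu_i$, consider
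$$
\begin{aligned}
x_i(1)&=\mathbf e_0\,\nu_i(0),\\
x_i(k+1)&=\tfrac12\big[(I+P_k)+(I-P_k)\omega_i(k)\big]x_i(k),\qquad 1\le k\le m,\\
x_i(m+2)&=Ox_i(m+1)+t\,p_i(m+1),
\end{aligned}
$$
with $\Phi(K)=I$ and $\Phi(k)=0$ otherwise.

At time $m+1$ we have $x_i=\nu_i(0)\mathbf e_{j_i}$, with $j_i$ uniformly distributed. Hence $|(Ox_i)^Tx_l|=|\nu_i(0)||\nu_l(0)|/\sqrt r$ for all $i,l$. Since the weights are nonnegative and $|W|\le1$,
$$
(\gamma^*)^2\le1+2t/\sqrt r+t^2 .
$$

For the $\lambda$-system and a quadratic multiplier, the choice $p=Ox$ gives
$$
V_{m+1}(x)\ge(1+\lambda t)^2|x|^2+|x|_\Theta^2-|Ox|_\Theta^2 .
$$
The last two terms cancel on averaging over $x=\mathbf e_j$. Taking $p=x$ at the earlier steps and using (2.8), we find $\gamma_R(\lambda)\ge1+\lambda t$.

Therefore $\gamma_R(\lambda)>\gamma^*$ whenever $\lambda>1/\sqrt r$ and $t$ is small. In particular, the Riccati test is already conservative for $r=2$ with one noisy step, so non-Euclidean norms are needed in Theorem 4.2.

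## 6 Conclusion

For the particle system (1.1) on arbitrarily switching doubly stochastic networks, feedback of the state and the local mean field approaches the best worst-case performance that centralized control can guarantee uniformly in the population size. That performance is characterized exactly by a one-particle recursion. For the $H_\infty$ level, the recursion reduces to a Riccati equation when the exchanged signal is scalar or the system is noise-free. The exact level for noisy systems on symmetric networks, or under a spectral gap, is not determined here.
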